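# Tracing the Pareto Front of $m$ Smooth Pseudoconvex Objectives Has Dimension-Free Complexity $\varepsilon^{-(m-1/2)}$ up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reference-based method of Anh and Thang approximates a Pareto front by solving one Tchebycheff minimax problem for each of $K$ reference vectors. This paper determines how much work these problems can share. We consider a fixed number $m\ge 2$ of pseudoconvex objectives with Lipschitz gradients, in unrestricted dimension, such that every point is weakly dominated by a point of a known ball. For Das–Dennis vectors and accuracy $\varepsilon$, we prove that every randomized method needs $\min\{K,\varepsilon^{1-m}\}\,\varepsilon^{-1/2}$ evaluations, up to logarithmic factors. This holds even if the method receives derivatives of all orders and a minimizer of each objective. A deterministic first-order method attains the bound, up to logarithmic factors, after $O(\varepsilon^{-1})$ preliminary evaluations. The complexity of approximating the whole front therefore has the exact exponent $m-1/2$.

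**Keywords:** Multiobjective optimization; Minimax problem; Pseudoconvex functions; Tchebycheff scalarization; Oracle complexity

## 1. Introduction

A multiobjective optimization problem, denoted by (MOP), asks for the trade-offs among several functions $g_1,\dots,g_m$ on $\mathbb R^n$. Tchebycheff scalarization attaches a finite minimax problem to each reference vector. It suits generalized convex objectives because a maximum preserves quasiconvexity, while a weighted sum need not. Anh and Thang [1] follow this approach. They generate reference vectors by the Das–Dennis rule [2] and treat each minimax problem by a steepest descent method with nonmonotone step-sizes. For pseudoconvex objectives they state convergence to weakly efficient points, without a rate, and they suggest trying other reference-based techniques.

Their procedure solves all the minimax problems separately, and convex theory suggests that this is wasteful. A convex front is described to accuracy $\varepsilon$ by $O(\varepsilon^{-(m-1)/2})$ points [3], which is the square root of the size of a uniform grid. The sandwich algorithm finds such points when $m=2$ [4]. For strongly convex objectives, Bergou, Diouane and Kungurtsev [5] show that following a path from one solution is usually cheaper than solving a grid of problems separately. It is natural to ask whether interpolation, warm starts or better reference vectors give similar savings for pseudoconvex objectives.

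The complexity results known to us do not answer this question. The bounds in [6, 7] concern criticality measures rather than the accuracy of a front. The normalized subgradient method solves one Lipschitz quasiconvex problem with $O(\varepsilon^{-2})$ evaluations [8, 9]. Combined with the grid technique of Papadimitriou and Yannakakis [10], it approximates the front with about $\varepsilon^{-(m+1)}$ evaluations. On the other side, a single smooth convex problem requires order $\varepsilon^{-1/2}$ evaluations [11, 12].

We close this gap, up to logarithmic factors, for fixed $m$ and unrestricted dimension. The objectives are pseudoconvex with Lipschitz gradients, and every point is weakly dominated by a point of a known ball. Our main result, Theorem 3.8, is a lower bound. Reference vectors that are $\varepsilon$-separated and away from the boundary of the simplex cost about $\varepsilon^{-1/2}$ evaluations each, however the work is organized. Thus the front costs about $\varepsilon^{-(m-1/2)}$ evaluations, and the square-root saving suggested by convex geometry is impossible. The hard instances are smooth and coercive, so they satisfy the standing assumptions of [1].

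The proof hides an independent convex problem at each reference vector. These problems are standard, combining the function of Nemirovski and Yudin [11], local smoothing [12] and random directions [13]. The new step is to place about $\varepsilon^{1-m}$ of them inside only $m$ pseudoconvex functions, with polylogarithmic curvature, so that one evaluation reveals information about only polylogarithmically many.

To show that the lower bound is sharp, we also prove a matching upper bound. It uses one known point for each objective. The idea of such separate reference points appears in the work of Liu and Grimmer [14] and Samakhoana and Grimmer [15], whose accelerated rates assume curvature conditions on the constraint sets. The iteration is modelled on Lan's accelerated level method [16].

Section 2 collects the tools. Section 3 constructs the hard instances and proves the lower bound. Section 4 gives the matching algorithm, and Section 5 applies both results to the reference-based approach. The last section discusses what remains open.

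## 2. Preliminaries

### 2.1. Notations

We write $\mathbb B$ for the closed Euclidean unit ball and $\mathbf 1$ for the all-ones vector. Inequalities between vectors are componentwise. Constants in $O(\cdot)$ depend only on $m$. A differentiable function $f$ is said to be

a) *quasiconvex* if its sublevel sets are convex;

b) *pseudoconvex* if $f(y)<f(x)$ implies $\langle\nabla f(x),y-x\rangle<0$.

### 2.2. Basic Results

**Proposition 2.1** ([8, 17]). *Every pseudoconvex function is quasiconvex. If $f$ is differentiable and quasiconvex, then $f(y)\le f(x)$ implies $\langle\nabla f(x),y-x\rangle\le0$. If $\nabla f$ is $1$-Lipschitz, then*
$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac12\|y-x\|^2. \tag{1}$$

Our objectives will be defined through their sublevel sets.

**Lemma 2.2.** *Let $E$ be a Euclidean affine space. Let $F:E\times\mathbb R\to\mathbb R$ be $C^\infty$ and convex in its first argument, with $W:=-\partial_sF\ge1$. Then $F(x,f(x))=0$ defines a $C^\infty$ pseudoconvex function $f$, and $f(x)\le s$ if and only if $F(x,s)\le0$. Moreover, with the right side evaluated at $(x,f(x))$ and $\nabla$ acting on $x$,*
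$$\|\nabla^2f(x)\|\le\frac{\|\nabla^2F\|}{W}+\frac{2\|\nabla F\|\,\|\nabla\partial_sF\|}{W^2}+\frac{\|\nabla F\|^2\,|\partial_s^2F|}{W^3}. \tag{2}$$

*Proof.* The function $F(x,\cdot)$ has slope at most $-1$, so it has exactly one zero. This zero is smooth in $x$ by the implicit function theorem. Differentiating once gives $\nabla f=\nabla F/W$, and differentiating again gives (2).

If $f(y)<f(x)=s$, then $F(y,s)<0=F(x,s)$. Convexity yields $\langle\nabla F(x,s),y-x\rangle<0$. ∎

For an integer $N\ge2$, put $w=1/(32\sqrt N)$. Call $f:\mathbb R^p\to\mathbb R$ *admissible* if it is convex and $C^\infty$, and
$$\|\nabla f\|\le1,\qquad \|\nabla^2f\|\le27N^{3/2},\qquad |f|\le1\text{ on }2\mathbb B,\qquad \min_{\mathbb B}f\le-2w .$$
The next lemma applies the argument of [11–13] to several functions at once.

**Lemma 2.3.** *Let $\mathcal T$ be a finite nonempty set and $M$ a positive integer. For large $p$, there is a distribution on families $(f_b)_{b\in\mathcal T}$ of admissible functions with the following property.*

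*Suppose a deterministic procedure makes fewer than $N|\mathcal T|$ queries, each returning the value and all derivatives of one $f_b$ at a point of $2\mathbb B$. It then lists at most $M$ points of $2\mathbb B$. The probability that the list contains, for every $b$, a point with $f_b<-w$ is at most $1/4$.*

*Proof.* Let $\delta=N^{-3/2}/72$ and consider on $\mathbb R^N$ the convex function
$$a\mapsto\max\Big\{\langle\pi,a\rangle-\tfrac\delta2\|\pi\|^2:\ \pi\ge0,\ \textstyle\sum_j\pi_j=1\Big\}.$$
Its gradient is the maximizer $\pi$. This gradient is $\delta^{-1}$-Lipschitz, and $\pi_j=0$ when $a_j\le\max_ka_k-\delta$. Let $\Sigma$ be the convolution of this function with a smooth probability density supported in $\delta\mathbb B$. Then
$$|\Sigma(a)-\max_ka_k|\le2\delta,\qquad \partial_j\Sigma(a)=0\ \text{ if }a_j\le\max_ka_k-3\delta. \tag{3}$$
Take independent uniform unit vectors $u_{b,j}\in\mathbb R^p$ and set
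$$f_b(z)=\tfrac14\Sigma(a),\qquad a_j=\langle u_{b,j},z\rangle-6j\delta,\quad j=\overline{1,N}.$$

Let $E_0$ be the event that $|\langle u_{b,j},u_{b,k}\rangle|\le1/(2N)$ for all $b$ and $j\ne k$. On $E_0$, each Gram matrix $(\langle u_{b,j},u_{b,k}\rangle)_{j,k}$ has norm at most $3/2$, and the first three admissibility bounds follow. The point $z=-\sum_ju_{b,j}/(2\sqrt N)$ lies in $\mathbb B$ and satisfies $\langle u_{b,j},z\rangle\le-1/(4\sqrt N)$ for all $j$. Hence $f_b(z)\le-2w$, and $f_b$ is admissible.

Consider a simulated run in which the $k$-th query to $f_b$ is answered with $u_{b,j}$ replaced by $0$ for all $j>k$. The limits on queries and list size are enforced in this run as well. Here $u_{b,k}$ can be drawn just after the $k$-th query to $f_b$ is chosen, and all unused vectors can be drawn after the list is fixed.

Let $E_1$ be the event that $|\langle u_{b,j},z\rangle|\le\delta$ whenever $z$ was queried or listed before $u_{b,j}$ was drawn. For fixed $z$ we have $\mathbb E\langle u_{b,j},z\rangle^2=\|z\|^2/p$. Chebyshev's inequality and a union bound give $\Pr(E_0\cap E_1)\ge0.9$ once $p$ exceeds a polynomial in $N$, $|\mathcal T|$ and $M$.

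Assume $E_1$. At the $k$-th query to $f_b$, both the true and the simulated arguments satisfy $a_j\le a_k-4\delta$ for all $j>k$. By (3), the two functions agree near the query. The simulated run is therefore the true run.

Some $f_b$ receives fewer than $N$ queries, so $u_{b,N}$ is drawn after the list is fixed. At every listed point,
$$f_b\ge-\tfrac14(6N+3)\delta\ge-w .$$
Conditioning on $E_0$ gives the required distribution, since $0.1/0.9<1/4$. ∎

## 3. A Lower Bound for Problem (MOP)

### 3.1. The problem and its Tchebycheff scalarization

Fix $m\ge2$ and consider
$$\min_{\theta\in\mathbb R^n}\ g(\theta)=(g_1(\theta),\dots,g_m(\theta)). \tag{MOP}$$

**Assumption 3.1.**

- (B1) Each $g_i$ is pseudoconvex.
- (B2) Each $\nabla g_i$ is $1$-Lipschitz on $\mathbb R^n$.
- (B3) For every $\theta\in\mathbb R^n$ there is $\theta'\in\mathbb B$ with $g(\theta')\le g(\theta)$.

For a known Lipschitz constant $L$ and radius $R$, one replaces $\varepsilon$ below by $\varepsilon/(LR^2)$.

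A *reference vector* is a vector $d$ with positive entries summing to one. As in [1], we take the translation vector to be zero, so that $d$ defines the minimax problem
$$\tau(d)=\min_{\theta\in\mathbb R^n}\ \max_i\ g_i(\theta)/d_i. \tag{MP}$$

**Definition 3.2.** A point $\theta$ is an *$\varepsilon$-solution for $d$* if $g(\theta)\le\tau(d)d+\varepsilon\mathbf 1$. A list is an *$\varepsilon$-Pareto set* if, for each $\theta'\in\mathbb R^n$, it contains a point $\theta$ with $g(\theta)\le g(\theta')+\varepsilon\mathbf 1$.

A point whose value in (MP) is at most $\tau(d)+\varepsilon$ is an $\varepsilon$-solution. An $\varepsilon$-Pareto set contains an $\varepsilon$-solution for every $d$.

An *evaluation* returns the values and gradients of all objectives at one point. A *method* makes at most $T$ adaptive, possibly random, evaluations and then lists at most $M$ points. The numbers $T$ and $M$ do not depend on $n$ or $g$, and only $T$ is charged. Listed points need not have been evaluated, so points produced by interpolation or by a trained model are free.

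The method *solves* a set $U$ of reference vectors if its list contains an $\varepsilon$-solution for every $d\in U$. Call $d$ *central* if $\min_id_i\ge1/(2m)$. Let $\mathcal N(U,\varepsilon)$ be the number of cubes $\varepsilon(k+[0,1)^m)$, $k\in\mathbb Z^m$, that contain a central vector of $U$.

### 3.2. Construction of the objectives

Assume that $U$ contains a central vector. Let $N$ be sufficiently large in terms of $m$, and put
$$h=N^{-2},\qquad\Lambda=N^{3/2}.$$
In this section, $X\lesssim Y$ means $X\le(\log N)^CY$ with $C$ depending only on $m$.

**The targets.** Colour the cube $h(k+[0,1)^m)$ by the residue of $k$ modulo $5m$. Among the cubes counted by $\mathcal N(U,h)$, keep those of the most frequent colour, and choose one central vector of $U$ from each. This gives a set $\mathcal T\subset U$ with
$$|\mathcal T|\ge(5m)^{-m}\mathcal N(U,h).$$
Let $\mathcal T^+$ consist of $\mathcal T$ and the $m$ coordinate unit vectors. For $b\in\mathcal T$ and $b'\in\mathcal T^+$,
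$$b'_i-b_i\notin(h,4h)\ \text{ for all }i,\qquad\text{and}\qquad \max_i(b'_i-b_i)\ge4h\ \text{ if }b'\ne b. \tag{4}$$
Indeed, each $|b'_i-b_i|$ is either below $h$ or above $(5m-1)h$. If $b'\neq b$, the second case occurs for some $i$, and the differences sum to zero.

**The tree.** Let $D$ be the least integer with $2^{-D}\le h$. Let $\mathcal Q$ be the tree of half-open dyadic cubes of sides $2,1,\dots,2^{-D}$ that meet $\mathcal T^+$, with root $[0,2)^m$. Each leaf contains exactly one point of $\mathcal T^+$ and is identified with it. Put
$$q_i(Q)=\min\{b_i:b\in Q\cap\mathcal T^+\}\in[0,1].$$
Let $\mathcal A\subset\mathbb R^{\mathcal Q}$ be the affine space of vectors $\xi$ whose root coordinate is $1$ and whose coordinate at each non-leaf is the sum of the coordinates at its children. For $b\in\mathcal T^+$, let $\xi^{(b)}\in\mathcal A$ be the indicator of the path from the root to $b$. Then $\|\xi^{(b)}\|^2=D+2$.

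We say that $b\in\mathcal T$ *excludes* $Q$ if $q_i(Q)\ge b_i+4h$ for some $i$. Set
$$J=(36m+4)^m(D+2),\qquad\eta=\frac1{4J},\qquad\gamma=\frac1{8m(D+2)}.$$
Then $\eta\le1/16$ and $\eta^{-1},\gamma^{-1}\lesssim1$.

**Lemma 3.3.** *Let $b\in\mathcal T$ and $\xi\in\mathcal A$. If $\xi_Q\le2\eta$ for every $Q$ excluded by $b$, then $\xi_b\ge1/2$, and $\xi_{b'}\le1/8$ for every other leaf $b'$.*

*Proof.* By (4), every other leaf is excluded, which gives the second claim. No cube containing $b$ is excluded. Hence $\xi_b=1-\sum_Q\xi_Q$, where the sum runs over the maximal excluded cubes. It remains to show that there are at most $J$ of these.

Let $Q$ be a non-excluded cube of side $\ell$, and let $b'\in Q\cap\mathcal T^+$. Since $\ell>h/2$, we have $b'_i-b_i<4h+\ell<9\ell$ for all $i$. These differences sum to zero, so $\|b'-b\|_\infty\le9m\ell$. Thus each of the $D+2$ generations has at most $(18m+2)^m$ non-excluded cubes. Each has at most $2^m$ children, and every maximal excluded cube is such a child. ∎

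**The flattening term.** By (2), a large value of $W$ allows a level set to bend sharply or move quickly. The next function makes $W$ large where this is needed, while changing $F$ very little.

Fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,-1]$, $\psi=1$ on $[1,\infty)$ and $\psi'>0$ on $(-1,1)$. With the convention $1/0=\infty$, define
$$\mu(t)=\psi(2t/\eta-1)\log\Lambda,\qquad P(t,r)=\int_1^{e^{\mu(t)}}\psi(\lambda r)\frac{d\lambda}{\lambda},\qquad\nu(t,r)=\min\Big\{e^{\mu(t)},\frac1{|r|}\Big\}.$$

**Lemma 3.4.** *The function $P$ is nonnegative and vanishes if $t\le0$ or $r\le-1$. Its partial derivatives satisfy*
$$|P_{tt}|\lesssim1,\qquad0\le P_r\lesssim t^2\nu,\qquad|P_{tr}|\lesssim|t|\nu,\qquad|P_{rr}|\lesssim t^2\nu^2,\qquad\nu\lesssim1+P_r .$$

*Proof.* The first sentence follows from the definition. We have $|\mu'|,|\mu''|\lesssim1$ and $\mu(0)=\mu'(0)=0$. Hence $|\mu'(t)|\lesssim|t|$ and $\mu(t)\lesssim t^2$. Differentiation gives
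$$P_{tt}=\mu''\psi(e^\mu r)+(\mu')^2e^\mu r\,\psi'(e^\mu r),\qquad P_{tr}=\mu'e^\mu\psi'(e^\mu r),$$
$$P_r=\int_1^{e^\mu}\lambda\psi'(\lambda r)\frac{d\lambda}\lambda,\qquad P_{rr}=\int_1^{e^\mu}\lambda^2\psi''(\lambda r)\frac{d\lambda}\lambda .$$
For $1\le\lambda\le e^\mu$, the factors $\psi'(\lambda r)$ and $\psi''(\lambda r)$ vanish unless $\lambda\le\nu$. This proves the first four bounds. Restricting the integral to $\lambda\le\nu/2$ gives $P_r\ge(\nu/2-1)\min_{[-1/2,1/2]}\psi'$, which proves the last. ∎

Choose $\gamma'\in(0,1]$ with $\gamma'|P_{tt}|\le\gamma$ and $1/\gamma'\lesssim1$, and put
$$A(t,r)=\gamma t^2+\gamma'P(t,r).$$
Then $\gamma\le A_{tt}\le3\gamma$, $|A_t|\le3\gamma|t|$ and $\gamma t^2\le A\le2\gamma t^2$.

**The barriers.** Fix a convex $C^\infty$ function $\phi$ with bounded second derivative, such that $\phi=0$ on $(-\infty,0]$ and $\phi(1)=3$. It is nondecreasing, and $\phi'\ge3$ on $[1,\infty)$. Writing $r_Q=q_i(Q)-s$, define
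$$\Phi_i(\xi,s)=-s+\sum_{Q\in\mathcal Q}A(\xi_Q,r_Q)+\sum_{Q\in\mathcal Q}\psi\Big(\frac{r_Q}h-2\Big)\,\phi\Big(\frac{\xi_Q}\eta-1\Big).$$
We call the terms of the last sum *barriers*. Their first factor is $0$ for $r_Q\le h$ and $1$ for $r_Q\ge3h$. All terms other than $-s$ are nonnegative. Therefore, for $s\le2$,
$$\Phi_i(\xi,s)\le0\ \Longrightarrow\ \gamma\|\xi\|^2\le2,\ \text{ and }\ \xi_Q<2\eta\text{ whenever }q_i(Q)\ge s+3h. \tag{5}$$
For $b\in\mathcal T^+$ and $s\ge b_i$, all barriers vanish at $\xi^{(b)}$, so
$$\Phi_i(\xi^{(b)},s)\le-s+\frac1{4m}. \tag{6}$$

For $b\in\mathcal T$, let $\Psi_b(\xi)=\max_i\Phi_i(\xi,b_i)$ and $\mathcal S_b=\{\xi\in\mathcal A:\Psi_b(\xi)\le0\}$. By (5) and (6), the set $\mathcal S_b$ is compact, contains $\xi^{(b)}$, and consists of points to which Lemma 3.3 applies. Define
$$\beta_b=\max_{\xi\in\mathcal S_b}\frac{-\Psi_b(\xi)}{\phi(8\xi_b-2-2w)} .$$
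The numerator is at most $1$ and the denominator is at least $3$. Testing $\xi^{(b)}$ gives $\beta\le\beta_b\le1$, where $\beta=1/(4m\phi(6))$. By the choice of $\beta_b$,
$$\Psi_b(\xi)+\beta_b\,\phi(8\xi_b-2-2w)\ge0\quad\text{on }\mathcal A,\ \text{ with equality at a point of }\mathcal S_b. \tag{7}$$

**The hidden problems.** Let $(f_b)_{b\in\mathcal T}$ be any admissible family. For $x=(\xi,z)\in\mathcal A\times\mathbb R^p$, define
$$F_i(x,s)=\Phi_i(\xi,s)+\phi(\|z\|-1)+\sum_{b\in\mathcal T}\beta_b\,\psi\Big(\frac{b_i-s}h+2\Big)\,\phi\big(8\xi_b-2+f_b(z)\big).$$
We call the terms of the last sum *hidden terms*. They are the only terms that depend on the family. If $\|z\|\le2$ and $\xi_b\le1/8$, the hidden term of $b$ vanishes together with all its derivatives.

Each $F_i$ is smooth and convex in $x$, and $-\partial_sF_i\ge1$. By Lemma 2.2, the equation $F_i(x,\hat g_i(x))=0$ defines a $C^\infty$ pseudoconvex function $\hat g_i$.

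Put $V(x)=\gamma\|\xi\|^2+\phi(\|z\|-1)$. Then $F_i\ge V-s$, with equality for $s\ge2$. Consequently,
$$\hat g_i=V\ \text{ on }\{V\ge2\},\qquad\hat g_i\le2\ \text{ on }\{V\le2\}. \tag{8}$$
On $\{V\le2\}$ we have $\|\xi\|^2\le2/\gamma$ and $\|z\|<2$.

### 3.3. Proof of the lower bound

**Lemma 3.5.** *We have $\|\nabla^2\hat g_i\|\lesssim1$ everywhere, for $i=\overline{1,m}$.*

*Proof.* The Hessian of $V$ is bounded by a constant, so by (8) we may assume $V(x)\le2$. Let $s=\hat g_i(x)\le2$ and $W=-\partial_sF_i(x,s)$. Then $\Phi_i(\xi,s)\le0$, so (5) applies and $\|\xi\|\lesssim1$. By (2), it is enough to prove
$$\|\nabla F_i\|\lesssim1,\qquad\|\nabla^2F_i\|\lesssim W,\qquad\|\nabla\partial_sF_i\|\lesssim W^2,\qquad|\partial_s^2F_i|\lesssim W^3. \tag{9}$$
We differentiate in $\mathbb R^{\mathcal Q}\times\mathbb R^p$, since restriction to an affine subspace does not increase these norms.

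Every term of $F_i$ is nonincreasing in $s$. Hence $W\ge1+\gamma'P_r(\xi_Q,r_Q)$, and Lemma 3.4 gives $\nu(\xi_Q,r_Q)\lesssim W$ for every $Q$. Since $3h\Lambda\le1$, it follows that
$$\xi_Q\ge\eta\ \text{ and }\ |r_Q|\le3h\ \text{ for some }Q\quad\Longrightarrow\quad\Lambda\lesssim W. \tag{10}$$
Note also that $h^{-1}\le\Lambda^2$ and $h^{-2}\le\Lambda^3$. The term $\phi(\|z\|-1)$ contributes at most a constant to (9). The other terms fall into three groups.

1. The sum of the terms $A(\xi_Q,r_Q)$ is separable in $\xi$. By Lemma 3.4, its contributions to the four quantities in (9) are $\lesssim\|\xi\|,\ 1,\ \|\xi\|W,\ \|\xi\|^2W^2$, respectively.

2. A barrier contributes only if $\xi_Q>\eta$. This holds for at most $\|\xi\|^2/\eta^2\lesssim1$ cubes. Each contributes $\lesssim1,\ 1,\ h^{-1},\ h^{-2}$. The last two contributions vanish unless $h\le r_Q\le3h$, and in that case (10) applies.

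3. A hidden term contributes only if $\xi_b>1/8$ and $r_b=b_i-s>-3h$. This holds for at most $64\|\xi\|^2\lesssim1$ leaves. Since $1/8\ge2\eta$, (5) forces $r_b<3h$, so (10) applies. By admissibility, the contributions are $\lesssim1,\ \Lambda,\ h^{-1},\ h^{-2}$.

Adding the three groups proves (9). ∎

**Lemma 3.6.** *There is $\zeta\in(0,h]$, independent of the admissible family, such that $h\lesssim\zeta$ and the following hold for every $b\in\mathcal T$.*

*i) Some point $x$ satisfies $\hat g(x)\le b$.*

*ii) If $\hat g(\xi,z)\le b+\zeta\mathbf 1$, then $\|z\|<2$ and $f_b(z)<-w$.*

*Proof.* i) Take $\xi\in\mathcal S_b$ with equality in (7), and $z\in\mathbb B$ with $f_b(z)\le-2w$. By Lemma 3.3, the hidden terms of all other leaves vanish at $x=(\xi,z)$. Hence, for every $i$,
$$F_i(x,b_i)\le\Psi_b(\xi)+\beta_b\,\phi(8\xi_b-2-2w)=0 .$$

ii) Let $\zeta\le h$, to be fixed below, and put $s_i=b_i+\zeta\le2$. The hypothesis says that $F_i(x,s_i)\le0$ for all $i$. Thus $V(x)\le2$, $\|z\|<2$ and $\Phi_i(\xi,s_i)\le0$. An excluded cube has $q_i(Q)\ge s_i+3h$ for some $i$, so (5) and Lemma 3.3 give $\xi_b\ge1/2$.

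By (4), each $q_i(Q)-b_i$ is at most $h$ or at least $4h$. Every barrier is therefore constant for $s\in[b_i,b_i+h]$. On this interval, Lemma 3.4 gives
$$|\partial_s\Phi_i(\xi,s)|\le1+\sum_QP_r(\xi_Q,r_Q)\le C_1\Lambda,$$
where $1\le C_1\lesssim1$ depends only on $N$ and $m$.

The factor $\psi$ in the hidden term of $b$ equals $1$ at $s=s_i$. Dropping the other hidden terms and $\phi(\|z\|-1)$, and maximizing over $i$, we obtain
$$\Psi_b(\xi)+\beta_b\,\phi\big(8\xi_b-2+f_b(z)\big)\le C_1\Lambda\zeta .$$
Subtracting (7) yields
$$\beta_b\Big[\phi\big(8\xi_b-2+f_b(z)\big)-\phi\big(8\xi_b-2-2w\big)\Big]\le C_1\Lambda\zeta .$$
If $f_b(z)\ge-w$, the left side is at least $3\beta w$, because $8\xi_b-2-2w\ge1$. This is impossible for
$$\zeta=\frac{\beta w}{C_1\Lambda}=\frac{\beta h}{32C_1}.\qquad∎$$

**Lemma 3.7.** *The admissible family affects $\hat g$ only in the following limited way.*

*i) If $V(x)>2$, the value and all derivatives of $\hat g$ at $x=(\xi,z)$ do not depend on the family. Otherwise, they are determined by the values and derivatives at $z$ of at most $128/\gamma$ functions $f_b$, whose indices depend only on $x$.*

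*ii) The set of minimizers of each $\hat g_i$ does not depend on the family.*

*Proof.* i) The first case follows from (8). If $V(x)\le2$, the hidden terms with $\xi_b<1/8$ vanish near $x$ for every $s$. At most $64\|\xi\|^2\le128/\gamma$ leaves remain. Their values $f_b(z)$ determine $F_i(x,\cdot)$ and hence $\hat g_i(x)$. Implicit differentiation then determines the derivatives.

ii) Let $s\le1/(4m)$. Every $b\in\mathcal T$ is central, so $b_i\ge s+3h$. By (5), all hidden terms vanish on the set
$$\{(\xi,z):\ \Phi_i(\xi,s)+\phi(\|z\|-1)\le0\}.$$
Since the hidden terms are nonnegative, this set equals $\{\hat g_i\le s\}$. It is nonempty for $s=1/(4m)$, by (6) applied to a coordinate vector whose $i$-th entry is zero. These sublevel sets determine the minimizers and do not involve the family. ∎

**Theorem 3.8.** *For every $m\ge2$ there are $C,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and let $U$ be any set of reference vectors. Suppose a randomized method solves $U$ with probability at least $1/2$ on every problem satisfying Assumption 3.1, in every dimension. Then its number of evaluations satisfies*
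$$T\ \ge\ \frac{\mathcal N(U,\varepsilon)}{\sqrt\varepsilon\,\log^C(1/\varepsilon)} .$$
*The bound remains valid if the objectives are $C^\infty$ and coercive, each evaluation returns derivatives of all orders, and the method is given a minimizer of each $g_i$.*

*Proof.* We may assume $\mathcal N(U,\varepsilon)\ge1$. Let $L_0\lesssim1$ be the Hessian bound of Lemma 3.5, and let $R_0\lesssim1$ bound the diameter of $\{V\le2\}$. Identify $\mathcal A\times\mathbb R^p$ isometrically with $\mathbb R^n$, placing the origin in $\{V\le2\}$, and set
$$g(\theta)=\frac{\hat g(R_0\theta)}{L_0R_0^2}.$$
Conditions (B1) and (B2) hold. By (8), the objectives are coercive and every point outside $\mathbb B$ is dominated by the origin. Hence (B3) holds as well.

There is $C_0=C_0(m)>0$ with $\zeta/(L_0R_0^2)\ge N^{-2}(\log N)^{-C_0}$. Choose
$$N=\big\lfloor\varepsilon^{-1/2}\log^{-C_0/2}(1/\varepsilon)\big\rfloor .$$
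Then $\varepsilon L_0R_0^2\le\zeta$ and $\varepsilon\le h\lesssim\varepsilon$. A cube of side $h$ meets at most $(h/\varepsilon+2)^m$ grid cubes of side $\varepsilon$, so $\mathcal N(U,\varepsilon)\lesssim|\mathcal T|$.

Let $b\in\mathcal T$. Lemma 3.6 i) gives $\tau(b)\le1/(L_0R_0^2)$. An $\varepsilon$-solution $\theta$ for $b$ therefore satisfies $\hat g(R_0\theta)\le b+\zeta\mathbf 1$. By Lemma 3.6 ii), the $z$-part of $R_0\theta$ lies in $2\mathbb B$ and has $f_b(z)<-w$.

Now draw the family from the distribution of Lemma 2.3. By averaging, some fixed choice of the method's random bits succeeds with probability at least $1/2$. By Lemma 3.7, the minimizers can be supplied without any query, and the $T$ evaluations can be simulated with at most $128T/\gamma$ queries at points of $2\mathbb B$. Finally, we list those $z$-parts of the rescaled output that lie in $2\mathbb B$.

This procedure succeeds with probability greater than $1/4$. Lemma 2.3 therefore gives $128T/\gamma\ge N|\mathcal T|$, which proves the theorem. ∎

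## 4. A Matching Algorithm

### 4.1. Notations

In this section the objectives are quasiconvex and satisfy (B2) and (B3). Each $g_i$ then has a global minimizer in $\mathbb B$, so
$$\|\nabla g_i\|\le2\quad\text{and}\quad g_i\le\min g_i+2\qquad\text{on }\mathbb B. \tag{11}$$
A vector $y\in\mathbb R^m$ is *attainable* if $g(\theta)\le y$ for some $\theta$. By (B3), this point can be taken in $\mathbb B$.

### 4.2. Testing one objective vector

**Lemma 4.1.** *Let $f$ be quasiconvex with a $1$-Lipschitz gradient. Let $0<t\le1/6$, $0<\rho\le1$ and $r=t\rho$. Given $x,c\in\mathbb B$ and $s\ge f(x)$, one can compute a set $\Pi$, which is a closed half-space or $\mathbb R^n$, such that*

*i) $\{f\le s\}\subset\Pi$;*

*ii) $f((1-t)x+tc')\le s+18r^2$ for every $c'\in\Pi$ with $\|c'-c\|\le\rho$.*

*This takes $O(\log(1/r))$ evaluations, and at most three if $f$ is pseudoconvex.*

*Proof.* Put $v=(1-t)x+tc$ and $v'=(1-t)x+tc'$. In ii) we have $\|v'-v\|\le r$. Let $\ell$ be the linearization of $f$ at $v$. By (1), $|f-\ell|\le2r^2$ on the ball $Y=v+2r\mathbb B$. There are three cases.

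*Case 1: $\ell<s+11r^2$ on $Y$.* Take $\Pi=\mathbb R^n$.

*Case 2: $\ell(q)=s+11r^2$ for some $q\in Y$.* Then $s<f(q)\le s+13r^2$. Take
$$\Pi=\{c':\langle\nabla f(q),(1-t)x+tc'-q\rangle\le0\}.$$
If $f(c')\le s$, then $f(v')\le s$ by quasiconvexity, and i) follows from Proposition 2.1. In ii) we have $\|v'-q\|\le3r$, so (1) gives $f(v')\le f(q)+9r^2/2\le s+18r^2$.

*Case 3: $\ell>s+11r^2$ on $Y$.* Choose a unit vector $\omega_0$ with $\nabla f(x)=\|\nabla f(x)\|\omega_0$. Put
$$x^-=x-2r\omega_0,\qquad\sigma=s+8r^2,\qquad q(\lambda)=x^-+\lambda(c-x).$$
By (1), $f\le\sigma$ on $x^-+2r\mathbb B$. Since $q(t)=v-2r\omega_0\in Y$, we also have $f(q(t))>\sigma+r^2$.

We first find $\lambda\in(0,t]$ such that $q=q(\lambda)$ satisfies $f(q)>\sigma$ and $\nabla f(q)\ne0$. If $f$ is pseudoconvex, take $\lambda=t$. Otherwise bisect $[0,t]$, always keeping the half on which $\max\{f(q(\cdot)),\sigma\}$ has the larger increment. After $j$ steps, the two corresponding points are at distance at most $2^{-j}$. The value of $f$ at the right one exceeds both $\sigma$ and the value at the left one by at least $2^{-j}r^2$. By (1), the gradient at the right one is nonzero once $2^{-j}\le r^2$.

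Let $\omega=\nabla f(q)/\|\nabla f(q)\|$ and $\Pi=\{c':\langle\omega,c'-q\rangle\le0\}$. This set contains $\{f\le\sigma\}$, which proves i). In particular it contains $x^-+2r\omega$, so $\langle\omega,c-x\rangle\ge2r/\lambda\ge2\rho$. Therefore
$$\langle\omega,c-q\rangle=(1-\lambda)\langle\omega,c-x\rangle+2r\langle\omega,\omega_0\rangle\ge2\rho(1-2t)>\rho .$$
No point of $\Pi$ is within distance $\rho$ of $c$, so ii) holds vacuously. ∎

The following algorithm keeps one point for each objective and moves all of them toward a common centre.

> **Algorithm 1.** Test of an objective vector
>
> **Input:** $\varepsilon\in(0,1/2]$, $y\in\mathbb R^m$, and points $a^i\in\mathbb B$ with $g_i(a^i)\le y_i$, $i=\overline{1,m}$.
>
> 1. Set $t=\sqrt\varepsilon/6$, $I=\lceil t^{-1}\log(8/\varepsilon)\rceil$, $\rho=I^{-1/2}$, $x^i=a^i$, $c=0$ and $k=0$.
> 2. For each $i$, compute $\Pi_i$ by Lemma 4.1 with $f=g_i$, $x=x^i$ and $s=y_i+18kt^2\rho^2$.
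> 3. If $\mathbb B\cap\Pi_1\cap\dots\cap\Pi_m$ is empty, reject. Otherwise let $c'$ be the projection of $c$ onto it.
> 4. If $\|c'-c\|\le\rho$, replace every $x^i$ by $(1-t)x^i+tc'$ and increase $k$ by one.
> 5. Set $c=c'$. If $k=I$, return $x^1$. Otherwise reject if $2I$ iterations have been made, and go to Step 2 if not.

**Lemma 4.2.** *A point returned by Algorithm 1 satisfies $g(x^1)\le y+\varepsilon\mathbf 1$. If $y$ is attainable, the algorithm does not reject.*

*Proof.* By Lemma 4.1 ii), the conditions $x^i\in\mathbb B$ and $g_i(x^i)\le y_i+18kt^2\rho^2$ hold throughout. When $k=I$, they give $g_i(x^i)\le y_i+\varepsilon/2$. Each update in Step 4 multiplies $x^i-x^1$ by $1-t$. Hence at the end $\|x^i-x^1\|\le2e^{-tI}\le\varepsilon/4$, and the first claim follows from (11).

Suppose $g(\theta^*)\le y$ with $\theta^*\in\mathbb B$. By Lemma 4.1 i), the set in Step 3 always contains $\theta^*$. The projection therefore satisfies
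$$\|c'-\theta^*\|^2\le\|c-\theta^*\|^2-\|c'-c\|^2 .$$
Thus fewer than $\rho^{-2}=I$ iterations fail the test in Step 4, and $k$ reaches $I$ within $2I$ iterations. ∎

### 4.3. Complexity of the algorithm

**Theorem 4.3.** *Let Assumption 3.1 hold and let $0<\varepsilon\le1/2$. A deterministic method solves any set of $K$ reference vectors with*
$$O\Big(\varepsilon^{-1}+\min\{K,\varepsilon^{1-m}\}\,\varepsilon^{-1/2}\log^2(1/\varepsilon)\Big)$$
*evaluations. It finds an $\varepsilon$-Pareto set with $O(\varepsilon^{-(m-1/2)}\log^2(1/\varepsilon))$ evaluations.*

*If a minimizer of each $g_i$ in $\mathbb B$ is given, the term $\varepsilon^{-1}$ can be dropped. In that case (B1) can be weakened to quasiconvexity, at the cost of one more factor $\log(1/\varepsilon)$.*

*Proof.* Let $\varepsilon'=\varepsilon/2$. We first need points $a^i\in\mathbb B$ with $g_i(a^i)\le\min g_i+\varepsilon'$. If minimizers are not given, we use the normalized gradient method [8, 18], whose analysis is as follows.

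Let $\theta^*\in\mathbb B$ minimize $g_i$, and suppose $g_i(\theta)>\min g_i+\varepsilon'$. By (B1), the unit gradient $\omega$ at $\theta$ is defined. By (1), the point $\theta^*+\sqrt{\varepsilon'}\omega$ has a smaller value than $\theta$, so $\langle\omega,\theta-\theta^*\rangle\ge\sqrt{\varepsilon'}$. The step $-\sqrt{\varepsilon'}\omega$, followed by projection onto $\mathbb B$, reduces $\|\theta-\theta^*\|^2$ by at least $\varepsilon'$. The best of $O(1/\varepsilon)$ iterates started at $0$ therefore serves as $a^i$.

Next we use a grid, as in [10]. Let
$$Y_i=\{g_i(a^i)+k\varepsilon':\ k=0,1,\dots,\lceil2/\varepsilon'\rceil\}.$$
For $y\in\mathbb R^m$, let $[y]_i$ be the least element of $Y_i$ that is at least $y_i$, or $\max Y_i$ if there is none. If $y$ is attainable, then $[y]$ is attainable by (11), and $[y]\le y+\varepsilon'\mathbf 1$.

Consider a chain $y^0\le\dots\le y^l$ of distinct grid vectors, so that $l=O(1/\varepsilon)$. Apply Algorithm 1 with accuracy $\varepsilon'$ to $y^l$. If it rejects, no member of the chain is attainable. Otherwise, bisection finds an accepted $y^j$ such that $j=0$ or $y^{j-1}$ is rejected. By Lemma 4.2, the point $\theta$ returned for $y^j$ satisfies
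$$g(\theta)\le y+\varepsilon'\mathbf 1\qquad\text{for every attainable member }y\text{ of the chain}.$$
One chain costs $O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$ evaluations under (B1), and one more logarithmic factor in the quasiconvex case.

For a reference vector $d$, use the chain $\{[\lambda d]:\lambda\in\mathbb R\}$. It contains the attainable vector $[\tau(d)d]$, so the result is an $\varepsilon$-solution for $d$. Alternatively, use all $O(\varepsilon^{1-m})$ grid lines parallel to the last axis. They cover the grid, so the resulting points form an $\varepsilon$-Pareto set, which solves every reference vector. Taking the cheaper option completes the proof. ∎

## 5. Results for the Reference-Based Approach

For $H\ge m$, let $U_H$ be the set of Das–Dennis vectors with positive entries, that is, the reference vectors in $H^{-1}\mathbb Z^m$. It has $K=\binom{H-1}{m-1}$ elements. We write $\widetilde\Theta$ for order up to constants and powers of $\log(1/\varepsilon)$ that depend only on $m$.

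**Theorem 5.1.** *Fix $m\ge2$ and consider the problems satisfying Assumption 3.1 in all dimensions. For sufficiently small $\varepsilon$, the optimal worst-case numbers of evaluations, for both deterministic and randomized methods, are as follows.*

1. *Solving $U_H$ with the individual minimizers given costs $\widetilde\Theta(\min\{K,\varepsilon^{1-m}\}\,\varepsilon^{-1/2})$. The same holds for quasiconvex objectives.*
2. *Solving $U_H$ without the minimizers has the same cost whenever $K\ge\varepsilon^{-1/2}$.*
3. *Finding an $\varepsilon$-Pareto set costs $\widetilde\Theta(\varepsilon^{-(m-1/2)})$, with or without the minimizers.*

*Proof.* The upper bounds follow from Theorem 4.3. For the lower bounds, the number of central vectors in $U_H$ is
$$\binom{H-m\lceil H/(2m)\rceil+m-1}{m-1}\ \ge\ c_mH^{m-1}$$
for some $c_m>0$. A cube of side $\varepsilon$ contains at most $(\varepsilon H+1)^{m-1}$ of them. Since $K\le H^{m-1}$,
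$$\mathcal N(U_H,\varepsilon)\ge c_m2^{1-m}\min\{K,\varepsilon^{1-m}\}.$$
Theorem 3.8 now gives the first two statements. An $\varepsilon$-Pareto set solves $U_H$ for $H=\lceil1/\varepsilon\rceil$, which gives the third. ∎

**Example 5.2.** For two objectives the front costs $\widetilde\Theta(\varepsilon^{-3/2})$ evaluations, and for three it costs $\widetilde\Theta(\varepsilon^{-5/2})$. The reference-based algorithm of [1], run with a fixed evaluation budget, is a method in the sense of Section 3.1. So are its variants with other step-sizes, warm starts, Newton corrections or adaptively chosen reference vectors. None of them can improve these exponents under Assumption 3.1.

## 6. Conclusion

This paper determines, up to logarithmic factors, the dimension-free cost of approximating the Pareto front of a fixed number of smooth pseudoconvex objectives under Assumption 3.1. Minimizing each objective once is work that all reference vectors can share. After that, in the worst case, each $\varepsilon$-separated central reference vector costs about as much as a separate smooth convex problem.

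The logarithmic factors and the dependence on $m$ have not been optimized. For fewer than $\varepsilon^{-1/2}$ reference vectors and unknown minimizers, our two bounds differ by the additive term $\varepsilon^{-1}$. The hard instances have dimension polynomial in $1/\varepsilon$ and the list size, and it would be interesting to find the exponent in each fixed dimension.

## References

[1] N. D. Anh and T. N. Thang. A steepest gradient method with nonmonotone adaptive step-sizes for the nonconvex minimax and multi-objective optimization problems. arXiv:2502.02010, 2025.

[2] I. Das and J. E. Dennis. Normal-boundary intersection: a new method for generating the Pareto surface in nonlinear multicriteria optimization problems. *SIAM J. Optim.* 8, 1998.

[3] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.* 16, 1975.

[4] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing* 48, 1992.

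[5] E. Bergou, Y. Diouane and V. Kungurtsev. Complexity iteration analysis for strongly convex multi-objective optimization using a Newton path-following procedure. *Optim. Lett.* 15, 2021.

[6] J. Fliege, A. I. F. Vaz and L. N. Vicente. Complexity of gradient descent for multiobjective optimization. *Optim. Methods Softw.* 34, 2019.

[7] A. L. Custódio, Y. Diouane, R. Garmanjani and E. Riccietti. Worst-case complexity bounds of directional direct-search methods for multiobjective optimization. *J. Optim. Theory Appl.* 188, 2021.

[8] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[9] K. C. Kiwiel. Convergence and efficiency of subgradient methods for quasiconvex minimization. *Math. Program.* 90, 2001.

[10] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.

[11] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

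[12] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31, 2015.

[13] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[14] N. Liu and B. Grimmer. Gauges and accelerated optimization over smooth and/or strongly convex sets. arXiv:2303.05037, 2023.

[15] T. Samakhoana and B. Grimmer. Scalable projection-free optimization methods via multiradial duality theory. arXiv:2403.13688, 2024.

[16] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.* 149, 2015.

[17] O. L. Mangasarian. *Nonlinear Programming.* McGraw-Hill, 1969.

[18] E. Hazan, K. Y. Levy and S. Shalev-Shwartz. Beyond convexity: stochastic quasi-convex optimization. *NeurIPS*, 2015.
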